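\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Luk}{\textrm{\L}}
\newcommand{\LN}{\Luk(\neg)}
\newcommand{\BD}{\mathsf{BD}}
\newcommand{\PB}{\mathsf{PB}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{R}\mathrm{P}}
\newcommand{\HQ}{\mathrm{H10}(\mathbb{Q})}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\cl}{{\circ}}
\newcommand{\f}{\varphi}

\begin{document}
\title{Classical recapture in \L ukasiewicz logic with bilattice negation, and Hilbert's tenth problem over the rationals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Classical recapture and Hilbert's tenth problem}
\institute{}
\maketitle

\begin{abstract}
B\'ilkov\'a, Frittella, Majer and Nazari \cite{BFMN} model belief using a logic $\LN$, where formulas have independent degrees of positive and negative support, and a two-layer logic built on it. The scheme $\neg\beta\leftrightarrow{\sim}\beta$ makes the two degrees add up to $1$. We show that the number of its instances needed to derive a finite inference is the $\Z/2$-genus of the space of countermodels. Among the inferences in $n$ variables that the scheme makes derivable, the worst case is exactly $n$ in $\LN$ and $(4^n-2^n)/2$ in the two-layer logic. Whether $k$ instances suffice is decidable for $k=1$ and for even $k$. For each odd $k\geq3$ and each fixed $n\geq4k-2$, it is many-one equivalent to Hilbert's tenth problem over $\Q$. To obtain this, we prove the same equivalence for the existence of an antipodal map to $S^d$ from a finite free $\Z/2$-complex of dimension at most $D$, for all fixed even $d\geq2$ and $D\geq2d$.
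\end{abstract}

\section{Introduction}
An agent whose information may be incomplete or conflicting has to give up some familiar inferences. She can get them back by assuming that her information on selected statements behaves normally. Each such assumption is a commitment, and she would like to make as few as possible. This paper determines how few she can make, and how hard it is to find that number.

\emph{Two-dimensional} logics of belief were proposed in \cite{BFMN}. The logic $\LN$ adds a bilattice negation $\neg$ to \L ukasiewicz logic, whose own negation is written $\sim$. A formula takes a pair of values, its positive and its negative support. Placed above Belnap-Dunn logic $\BD$, this gives a two-layer logic for the non-standard probabilities of \cite{KMR}. Both logics are finitely strongly complete \cite{BFMN}, and later work established coNP-completeness results for them and their expansions \cite{BFK,BFKM}. Following \cite{BFMN}, we call a value \emph{classical} if its two supports add up to $1$. The formula
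$$\cl\beta:=\neg\beta\leftrightarrow{\sim}\beta$$
says that the value of $\beta$ is classical. With all its instances as axioms, $\LN$ becomes \L ukasiewicz logic again.

\emph{Recapture} of a stronger logic by assumptions of this kind is a standard theme of paraconsistent logic \cite{CCM}. Economical sets of assumptions have also been studied for excluded middle over intuitionistic logic \cite{Ishihara}. The completeness proof of \cite{BFMN} itself passes from $\Luk$ to $\LN$ by listing axiom instances for the subformulas of an inference. A similar list, with one assumption $\cl p$ for each variable, leads back to $\Luk$. We ask how far this list can be shortened by using compound formulas. Two examples show the range of possibilities.

\begin{example}[Categorical witnesses]\label{ex:finite}
An investigator has reports on $n$ issues. Each issue is fully confirmed, fully denied, both, or neither, and at least one is both or neither. The premises are $p_i\vee{\sim}p_i$ for all $i$, and $\bigvee_i(p_i\leftrightarrow\neg p_i)$. To refute them by assumptions $\cl p_i$, she needs all $n$. We will see that one assumption about a compound formula is enough.
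\end{example}

\begin{example}[A divided panel]\label{ex:sphere}
On each of $n$ issues, a panel gives as much support for as against. On at least one issue the support is entirely missing or entirely conflicting. The premises are $p_i\leftrightarrow\neg p_i$ for all $i$, and $\bigvee_i(p_i\vee{\sim}p_i)$. Again the $n$ assumptions $\cl p_i$ refute them. This time no $n-1$ assumptions do, whatever formulas they concern.
\end{example}

\emph{Topology} explains the difference, as it explains other phenomena in \L ukasiewicz logic, such as its unification type \cite{MS}. We show that $k$ assumptions suffice exactly when the countermodels admit an antipodal map to the sphere $S^{k-1}$. The existence of an antipodal map from a finite complex $K$ to $S^d$ is a basic question of topological combinatorics \cite{Matousek}. \v Cadek, Kr\v c\'al and Vok\v r\'inek \cite{CKV} decide it when $\dim K\leq2d-1$. Vok\v r\'inek \cite{Vokrinek} decides it for odd $d$, and so computes the least possible $d$ with an uncertainty of $1$. These are the best results on its decidability that we know of. The related problem of extending a given map into an even-dimensional sphere is undecidable \cite{CKMVW}.

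In what follows, we first prove the topological characterization (Theorem~\ref{thm:genus}) and derive the exact worst cases (Corollary~\ref{cor:worst}). We then treat the remaining cases of the antipodal map problem in bounded dimension. For fixed even $d\geq2$ and a fixed bound $D\geq2d$ on the dimension, it is equivalent to Hilbert's tenth problem over the rationals, $\HQ$ (Theorem~\ref{thm:top}). This yields a parity dichotomy for both logics (Theorem~\ref{thm:main}). In particular, asking whether three assumptions suffice for an inference in ten variables is equivalent to $\HQ$. We neither use nor prove anything about the decidability of $\HQ$ itself. Independently of that question, we show that three assumptions may suffice only at the price of exponential size (Corollary~\ref{cor:size}).

\section{Preliminaries}
We recall the two logics, and then list the facts from topology and number theory on which the main arguments rest.

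\subsection{The logic $\LN$}\label{ssec:LN}
Formulas are evaluated in $[0,1]^2$, with $(1,0)$ the only designated value, and
\begin{gather*}
{\sim}(a,b)=(1-a,1-b),\qquad \neg(a,b)=(b,a),\\
(a,b)\to(a',b')=(\min\{1,1-a+a'\},\max\{0,b'-b\}).
\end{gather*}
The connectives $\wedge,\vee,\oplus,\&,\leftrightarrow$ and $\bot$ are the usual \L ukasiewicz abbreviations. An equivalence is designated iff its two sides have the same value. An \emph{inference} is a pair $(\Gamma,\alpha)$ with $\Gamma$ finite. A \emph{countermodel} designates all of $\Gamma$ but not $\alpha$. By \cite[Lemma 2]{BFMN}, $\Gamma\vdash\alpha$ iff there is no countermodel.

The valuations of $p_1,\dots,p_n$ form the cube $V_n=([0,1]^2)^n$. We write $(\alpha^+(v),\alpha^-(v))$ for the value of $\alpha$ at $v$. The \emph{conflation}
$$\sigma(a,b)={\sim}\neg(a,b)=(1-b,1-a)$$
commutes with all three operations, and its fixed points are the classical values. Let it act on each factor of $V_n$. Then $\alpha^+(\sigma v)=1-\alpha^-(v)$, and the countermodels of an inference form a $\sigma$-invariant set. The \emph{excess} of $\beta$ is the continuous function
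\begin{equation}\label{eq:excess}
\varepsilon_\beta(v):=\beta^+(v)+\beta^-(v)-1=\beta^+(v)-\beta^+(\sigma v).
\end{equation}
It changes sign under $\sigma$, and it vanishes exactly where $\cl\beta$ is designated.

The coordinates of $V_n$ are the positive supports of the literals $p_i$ and $\neg p_i$. By McNaughton's theorem \cite{McNaughton}, every continuous function $V_n\to[0,1]$ with finitely many affine pieces, all with integer coefficients, is therefore of the form $\beta^+$.

We need one case explicitly. Put $\ell^\#=\min\{1,\max\{0,\ell\}\}$. If $x$ is a coordinate or $1$ minus a coordinate, then
$$(\ell+x)^\#=(\ell^\#\oplus x)\,\&\,(\ell+1)^\#$$
(see \cite[Sect.~3.1]{CDM}). For an integer affine function $\ell$, this recursion gives a formula for $\ell^\#$ with $O(c^2)$ distinct subformulas, where $c\geq1$ bounds the sum of the absolute values of its coefficients. Moreover, $\ell\geq0$ iff $(\ell+1)^\#=1$. Let $P\subseteq V_n$ be a finite union of simplices with rational vertices. A disjunction of conjunctions of such formulas gives a computable $\gamma_P$ with $\gamma_P^+=1$ exactly on $P$. If $P$ is $\sigma$-invariant, then $\gamma_P$ is designated exactly on $P$.

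\subsection{The two-layer logic}\label{ssec:PB}
We write $\PB$ for the logic of probabilistic belief $(\BD,M,\LN)$ of \cite[Sect.~3.1]{BFMN}, and consider inferences between its upper-layer formulas. These are built by the connectives of $\LN$ from atoms $B\f$, where $\f$ is a formula of $\BD$.

A \emph{state} gives each of $p_1,\dots,p_n$ a value in $\{0,1\}^2$. Let $\Delta_n$ be the simplex of mass functions on the $4^n$ states. The value of $B\f$ at $m\in\Delta_n$ is the $m$-average of the values of $\f$. By the completeness result of \cite[Sect.~3.1]{BFMN}, an inference in $p_1,\dots,p_n$ is derivable iff it has no countermodel in $\Delta_n$.

Conflation permutes the states and fixes $2^n$ of them, so it acts on $\Delta_n$. It is affine and commutes with the connectives of $\BD$. Hence the value of any upper-layer formula at $\sigma m$ is the conflation of its value at $m$, and (\ref{eq:excess}) holds on $\Delta_n$ too.

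Let $\f_1,\dots,\f_N$ represent the finitely many $\BD$-formulas in $p_1,\dots,p_n$ up to equivalence. The values of $B\f_1,\dots,B\f_N$ define a rational affine map $\pi:\Delta_n\to V_N$ that commutes with $\sigma$. This map is injective. Indeed, the states above a state $s$ in the information order are those supporting all the literals that $s$ supports. Their total mass is a coordinate of $\pi(m)$, or is $1$ if there are no such literals. M\"obius inversion then recovers $m$.

\subsection{Odd maps}
Let $X$ be a space with an involution $\sigma$. A continuous map $f$ from $X$ to $\R^k$ or $S^{k-1}$ is \emph{odd}, or antipodal, if $f(\sigma x)=-f(x)$. The \emph{genus} $\gen X$ is the least $k\geq0$ for which there is an odd map $X\to\R^k$ without zeros, and is $\infty$ if there is none. It exceeds the $\Z/2$-index of \cite{Matousek} by one. If there is an equivariant continuous map $X\to X'$, then $\gen X\leq\gen X'$.

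A \emph{free complex} is a finite simplicial complex with a simplicial involution that fixes no point of its realization. We use the same letter for a complex and its realization. The following facts are known.
\begin{itemize}
\item[(T1)] $\gen S^{k-1}=k$, and every odd map $S^d\to S^d$ has odd degree \cite[Sect.~2.B]{Hatcher}. For $d\geq1$ every odd degree $j$ occurs, as one sees by suspending the map $z\mapsto z^j$ of the circle.
\item[(T2)] For $d\geq2$ the Whitehead product $\pi_d\times\pi_d\to\pi_{2d-1}$ is natural and bilinear. If $d$ is even and $\iota$ generates $\pi_d(S^d)$, then $[\iota,\iota]$ has infinite order \cite{Whitehead}.
\item[(T3)] For odd $d\geq3$, it is decidable whether a free complex has an odd map to $S^d$ \cite{Vokrinek}.
\end{itemize}

\subsection{Rational points}\label{ssec:Q}
The problem $\HQ$ asks whether a given integer polynomial in several variables has a rational zero. Finite conjunctions and disjunctions of equations reduce to it, by sums of squares and by products.

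We use a result of Koenigsmann \cite[Proposition 6]{Koenigsmann}, which simplifies one of Poonen. Suppose that the quaternion algebra $(a,b)$ over $\Q$ splits over $\R$. Then the sums of two elements of
$$\{2x_1 : x_1,\dots,x_4\in\Q,\ x_1^2-ax_2^2-bx_3^2+abx_4^2=1\}$$
are exactly the rationals whose denominator is divisible by no ramified prime. Every finite set of primes of even size is the ramification set of such an algebra, which can be found by search. Given $N\geq1$, we can thus compute a Diophantine definition over $\Q$ of a ring $O_N\supseteq\Z$ whose elements have denominators prime to $N$.

\section{Counting assumptions}
\begin{definition}
In either $\LN$ or $\PB$, the \emph{recapture number} $r(\Gamma,\alpha)$ is the least $k$ such that $\Gamma,\cl\beta_1,\dots,\cl\beta_k\vdash\alpha$ for some formulas $\beta_1,\dots,\beta_k$. It is $\infty$ if there is no such $k$.
\end{definition}
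Thus $r$ counts the distinct instances of the scheme $\cl\beta$ that a derivation must use. The $\beta_i$ may be of any size and may contain new variables.

\subsection{The recapture number is a genus}
Formulas give odd maps through their excesses. The next lemma goes in the other direction. A set is \emph{semilinear} if it is given by a Boolean combination of rational linear inequalities.

\begin{lemma}\label{lem:approx}
Let $X\subseteq V_n$ be semilinear, $\sigma$-invariant and without fixed points, and let $k=\gen X$.
\begin{enumerate}
\item One can compute a free complex of genus $k$ and dimension at most $2n$.
\item There are formulas $\beta_1,\dots,\beta_k$ in $p_1,\dots,p_n$ whose excesses have no common zero in $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The excesses of the variables show that $k\leq n$. We may assume $X\neq\emptyset$. Cut $V_n$ into relatively open convex cells by its bounding hyperplanes, the hyperplanes defining $X$, and their images under $\sigma$. Then $X$ is a union of cells, and $\sigma$ permutes the cells. Let $T$ be the barycentric subdivision. Let $K$ be its full subcomplex on the barycentres of the cells contained in $X$.

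A simplex of $T$ corresponds to a chain of cells, and its relative interior lies in the largest of them. Hence $K\subseteq X$, and $K$ is free. For $x\in V_n$ with barycentric coordinates $t_u(x)$ in $T$, put
$$t(x)=\sum_{u\in K}t_u(x),\qquad \rho(x)=\frac1{t(x)}\sum_{u\in K}t_u(x)\,u\quad\text{if }t(x)>0,$$
where $u$ ranges over vertices. The same observation shows that $t>0$ on $X$. So $\rho$ maps $X$ continuously and equivariantly to $K$, and $\gen K=k$.

For the second claim, take an odd map $g:K\to S^{k-1}$. Subdivide $K$ barycentrically until $g$ varies by less than $1/2$ on each simplex. At the new vertices choose rational vectors within $1/2$ of the values of $g$, opposite at opposite vertices, and interpolate linearly. The resulting odd map $g'$ satisfies $|g'-g|<1$, so it has no zero.

Define $h(x)=t(x)\,g'(\rho(x))$, with $h(x)=0$ if $t(x)=0$. This is an odd map $V_n\to\R^k$ without zeros in $X$. Each simplex of $T$ is the join of a face in $K$ and a face with no vertex in $K$. The subdivision of $K$ therefore extends by joins to a rational triangulation of $V_n$. The map $h$ is affine on its simplices and rational at its vertices. After multiplying $h$ by a positive integer, we may assume that its pieces have integer coefficients.

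By McNaughton's theorem, choose $\beta_i$ with $\beta_i^+=h_i^\#$. By (\ref{eq:excess}), we have $\varepsilon_{\beta_i}=h_i^\#-(-h_i)^\#$, which vanishes exactly where $h_i$ does. \qed
\end{proof}

\begin{theorem}\label{thm:genus}
Let $(\Gamma,\alpha)$ be an inference of $\LN$ or $\PB$ in $p_1,\dots,p_n$. Let $X$ be its set of countermodels in $V_n$ or $\Delta_n$, respectively. Then $r(\Gamma,\alpha)=\gen X$.
\end{theorem}
\begin{proof}
Suppose $\Gamma,\cl\beta_1,\dots,\cl\beta_k\vdash\alpha$. Give every variable other than $p_1,\dots,p_n$ the value $(1,0)$, in every state in the case of $\PB$. Since $\sigma$ fixes this value, $(\varepsilon_{\beta_1},\dots,\varepsilon_{\beta_k})$ is an odd map on $X$. By soundness it has no zero. Thus $\gen X\leq r(\Gamma,\alpha)$.

Conversely, let $k=\gen X$ be finite, so that $X$ has no fixed point. The set $X$ is semilinear. In $\LN$, Lemma~\ref{lem:approx} gives $\beta_1,\dots,\beta_k$ such that no member of $X$ designates all the $\cl\beta_i$. Completeness yields $\Gamma,\cl\beta_1,\dots,\cl\beta_k\vdash\alpha$. In $\PB$, apply the lemma to $\pi(X)\subseteq V_N$, which is equivariantly homeomorphic to $X$. Substitute $B\f_j$ for the $j$-th variable, and conclude in the same way. \qed
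\end{proof}

In Example~\ref{ex:finite}, with conclusion $\bot$, the countermodels form a nonempty finite set without fixed points. Its genus is $1$. In Example~\ref{ex:sphere}, they are the valuations $p_i\mapsto(a_i,a_i)$ with $(a_1,\dots,a_n)$ on the boundary of $[0,1]^n$. Conflation acts as the central symmetry, so the genus is $n$ by (T1).

\subsection{The worst case}
\begin{corollary}\label{cor:worst}
The largest finite recapture number of an inference in $n\geq1$ variables is $n$ in $\LN$, and $(4^n-2^n)/2$ in $\PB$.
\end{corollary}
\begin{proof}
If $r$ is finite, no countermodel is fixed by $\sigma$. In $\LN$, the assumptions $\cl p_i$ then suffice, and Example~\ref{ex:sphere} needs $n$.

For $\PB$, let $U$ be the space of real functions $u$ on the states with $u\circ\sigma=-u$. Its dimension is $(4^n-2^n)/2$. The odd map $m\mapsto m-\sigma m\in U$ vanishes only at fixed points, which gives the upper bound. Now take $\Gamma=\emptyset$ and $\alpha=\bigwedge_j\cl B\f_j$. As $\pi$ is injective, the countermodels are all $m$ with $m\neq\sigma m$. They include $m_0+u$, where $m_0$ is the uniform mass function and $u$ ranges over a small sphere about $0$ in $U$. The lower bound follows from (T1). \qed
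\end{proof}

\begin{remark}
This separates the two upper logics proposed in \cite{BFMN}. In the second, the bilattice \L ukasiewicz logic, one assumption can replace all the $\cl p_i$. There $\sqcup$ and $\ominus$ are the coordinatewise maximum and truncated difference, and $\top$ has the value $(1,0)$. The formula
$$\top\sqcup\bigsqcup_i\big((\neg p_i\ominus{\sim}p_i)\sqcup({\sim}p_i\ominus\neg p_i)\big)$$
has the value $(1,\max_i|\varepsilon_{p_i}|)$. It is classical iff all the $p_i$ are.
\end{remark}

Every free complex occurs as a space of countermodels, and the number of variables needed depends only on its dimension.

\begin{lemma}\label{lem:realize}
Given a nonempty free complex $K$ of dimension at most $D$, one can compute in either logic a formula $\gamma$ in $2D+2$ variables with $r(\{\gamma\},\bot)=\gen K$.
\end{lemma}
\begin{proof}
Let $n=2D+2$, and list the vertices of $K$ as $u_1,\sigma u_1,\dots,u_s,\sigma u_s$. No simplex contains both $u_j$ and $\sigma u_j$, since their midpoint would be fixed. Sending them to the $j$-th unit vector and its negative thus embeds $K$ in $\R^s\setminus\{0\}$. Each point of the image has at most $D+1$ nonzero coordinates.

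Compose this embedding with the matrix whose $j$-th column is
$$s^{1-n}(1,j,\dots,j^{n-1}).$$
Any set of at most $n$ columns is independent. Hence the composite is an odd embedding $h:K\to[-1,1]^n\setminus\{0\}$, affine on simplices.

Send $x\in K$ to the valuation with $p_i\mapsto(a_i,a_i)$, where $a_i=(1+h_i(x))/2$. This is an equivariant homeomorphism onto a union $P$ of rational simplices. In $\LN$, take $\gamma=\gamma_P$ and apply Theorem~\ref{thm:genus}.

In $\PB$, replace each $p_i$ in $\gamma_P$ by $Bp_i$. The countermodels form the preimage of $P$ under the equivariant map $\Delta_n\to V_n$ that records the values of the $Bp_i$. This map has an equivariant continuous section: send $v$ to the distribution under which the $2n$ bits of a state are independent with means $v$. So the preimage has the same genus as $P$. \qed
\end{proof}

\section{Deciding how many assumptions are needed}
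In the next two subsections, $d\geq2$ is a fixed even number.

\subsection{From equations to complexes}
We encode quadratic equations by Whitehead products, as \v Cadek, Kr\v c\'al, Matou\v sek, Vok\v r\'inek and Wagner do for the extension problem \cite{CKMVW}. There, a prescribed partial map supplies constant terms, and the equations are solved in integers. Here no map is prescribed, and oddness fixes only the parity of one degree.\footnote{A similar phenomenon, where a linking number is forced to be odd but is otherwise free, is known for embeddings \cite{KS}.} This degree will serve as a common denominator.

\begin{lemma}\label{lem:forms}
Given integer quadratic forms $q_1,\dots,q_l$ in $x_0,\dots,x_m$, one can compute a free complex $K$ of dimension at most $2d$, containing oriented $d$-spheres $S_0,\dots,S_m$, with the following property. The vectors $(\deg f|_{S_0},\dots,\deg f|_{S_m})$ of the odd maps $f:K\to S^d$ are exactly the common integer zeros of the forms with $x_0$ odd.
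\end{lemma}
\begin{proof}
Let each $S_i$ be the boundary of a $(d+1)$-dimensional cross-polytope. Let $\iota_i$ be its class in $\pi_d(S_0\vee\dots\vee S_m)$. For each form $q=\sum_{i\leq j}a_{ij}x_ix_j$ in the list, attach a $2d$-cell to this wedge along
$$\sum_{i\leq j}a_{ij}[\iota_i,\iota_j].$$
This can be done effectively, using simplicial representatives of the attaching maps and simplicial mapping cones \cite{CKMVW}. Let $W$ be the barycentric subdivision of the result.

A map from the wedge to $S^d$ with degrees $x=(x_0,\dots,x_m)$ sends the displayed class to $q(x)[\iota,\iota]$. By (T2), it extends over $W$ iff all the forms vanish at $x$.

Take a copy $W'$ of $W$, and write $y'$ for the copy of $y$. Form $K$ by identifying each $y\in S_0$ with $(-y)'$. This is a simplicial complex, since $S_0$ is full in $W$. The involution $y\leftrightarrow y'$ is antipodal on $S_0$ and exchanges the two remaining parts, so it is free. Odd maps $K\to S^d$ correspond to maps $W\to S^d$ that are odd on $S_0$.

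By (T1), such a map has odd $x_0$, and we have seen that its degrees are a common zero. Conversely, take a common zero with $x_0$ odd. Choose an odd map of degree $x_0$ on $S_0$, and maps of degrees $x_i$ on the other spheres that agree with it at the base point. Their union extends over $W$. \qed
\end{proof}

\begin{lemma}\label{lem:hard}
Given an integer polynomial $F$, one can compute a free complex of dimension at most $2d$ that has an odd map to $S^d$ iff $F$ has a rational zero.
\end{lemma}
\begin{proof}
Let $F^h(u,z)$ be the homogenization of $F(u)$, and consider
$$F^h(u,z)=0,\qquad z=1+y_1^2+y_2^2+y_3^2+y_4^2.$$
A rational zero of $F$ gives an integer solution, by taking a positive common denominator $z$ and using the four-square theorem. Conversely, every rational solution has $z\geq1$ and gives the zero $u/z$ of $F$.

Introduce variables for subterms to obtain equations of degree at most $2$. Homogenize each to a quadratic form, using one new variable $x_0$. If $F$ has a rational zero, these forms have a common integer zero with $x_0=1$. If it has none, they have no common integer zero with $x_0\neq0$. Now apply Lemma~\ref{lem:forms}. \qed
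\end{proof}

\subsection{From complexes to equations}
For the converse, we separate one quadratic obstruction from the others, which lie in finite groups. The idea that finite obstructions depend only on residues appears in the decision procedures of \cite{Vokrinek,MW}. We implement it by approximating with finite coefficients, in the manner of \cite{AM}.

After a barycentric subdivision, each simplex of a free complex has a vertex order that is compatible with faces and with the involution. We assume such orders given. They make the complex a simplicial set and define the cup product of cochains.

\begin{lemma}\label{lem:cochains}
Fix $D\geq1$. There are an integer $M\geq1$ and an algorithm that, given a free complex $K$ of dimension at most $D$, computes a set $\mathcal R$ of pairs of cochains modulo $M$ with the following property. An odd map $K\to S^d$ exists iff there are $e\in C^d(K;\Z)$ and $\eta\in C^{2d-1}(K;\Z)$ such that
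\begin{equation}\label{eq:cochains}
\sigma^*e=-e,\qquad\sigma^*\eta=\eta,\qquad\delta e=0,\qquad\delta\eta=e\smile e,
\end{equation}
and the residue of $(e,\eta)$ belongs to $\mathcal R$.
\end{lemma}
\begin{proof}
We proceed in four steps, using the simplicial homotopy theory of \cite{May}. Write $G=\Z/2$. Let $EG$ be the contractible free simplicial $G$-set whose $j$-simplices are the elements of $G^{j+1}$, and put $BG=EG/G$. Choosing one vertex in each orbit of a free complex determines an equivariant simplicial map to $EG$.

\smallskip\noindent\emph{Step 1: a space representing the equations.}
For $R=\Z$ or $\Z/M$, define a simplicial set $Q_R$. Its $j$-simplices are the pairs $(e,\eta)$ of normalized $R$-cochains on the standard $j$-simplex, of degrees $d$ and $2d-1$, with $\delta e=0$ and $\delta\eta=e\smile e$. This is the pullback of the standard path fibration along the cup square $K(R,d)\to K(R,2d)$. Hence $Q_R$ is a simply connected Kan complex, and there is a fibration
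\begin{equation}\label{eq:fib}
K(R,2d-1)\to Q_R\to K(R,d).
\end{equation}
Let $G$ act by $(e,\eta)\mapsto(-e,\eta)$. The solutions of (\ref{eq:cochains}) over $R$ are precisely the equivariant simplicial maps $\phi:K\to Q_R$.

Put $B_R=(Q_R\times EG)/G$, and write $B_M$ for $B_{\Z/M}$. Each $B_R$ has fundamental group $G$ and fibres over $BG$ with fibre $Q_R$. Together with the chosen map to $EG$, a solution $\phi$ induces $\bar\phi:K/G\to B_R$.

On the boundary of the $(d+1)$-dimensional cross-polytope, order the vertices of each simplex by their axes. Let $e$ be $1$ on one facet, $-1$ on the opposite facet, and $0$ elsewhere. With $\eta=0$, this solves (\ref{eq:cochains}) and gives an equivariant map $\kappa:S^d\to Q_\Z$. Since $d$ is even, $e$ evaluates to $\pm2$ on the fundamental class. The rational cohomology of $Q_\Z$ is $\Q[e]/(e^2)$, so $\kappa$ is a rational equivalence of simply connected spaces of finite type. Its homotopy fibre $F$ is therefore connected and has finite homotopy groups. The group $\pi_1F$ is $\Z/2$ for $d=2$ and is trivial otherwise. The map $\bar\kappa:\RP^d\to B_\Z$ has the same homotopy fibre.

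\smallskip\noindent\emph{Step 2: a lifting problem.}
Take the Moore--Postnikov tower of $\bar\kappa$,
$$\RP^d\to E^D\to\dots\to E^1\to E^0=B_\Z.$$
All its spaces have fundamental group $G$. The fibration $E^i\to E^{i-1}$ has fibre $K(\pi_iF,i)$, and is classified by an element of $H^{i+1}(E^{i-1};\pi_iF)$ with local coefficients \cite{Robinson}. The first map is $(D+1)$-connected.

We claim that $K$ has an odd map to $S^d$ iff $\bar\phi$ lifts to $E^D$ for some integer solution $\phi$. Let $f$ be an odd map. As $K$ is free and $Q_\Z$ is Kan, $\kappa f$ is equivariantly homotopic to a simplicial map $\phi$. Equivariant maps $K\to EG$ are unique up to equivariant homotopy. So $\bar\phi$ factors through $\RP^d$ up to homotopy, and it lifts.

Conversely, since $\dim K\leq D$, a lift factors up to homotopy through a map $K/G\to\RP^d$. The double cover of $B_\Z$ pulls back to $S^d$ along $\bar\kappa$, and to $K$ along $\bar\phi$. Thus this map is covered by an odd map $K\to S^d$.

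\smallskip\noindent\emph{Step 3: the tower is defined modulo some $M$.}
Order the moduli by divisibility. For a finite abelian group $A$ and $j\geq1$, reduction induces an isomorphism
$$\varinjlim_M H^*(K(\Z/M,j);A)\cong H^*(K(\Z,j);A).$$
This is the standard description of the profinite completion of $K(\Z,j)$ \cite[\S6]{AM}. Directed colimits are exact, and cohomology of a space of finite type commutes with directed colimits of coefficients. Comparing the Serre spectral sequences of (\ref{eq:fib}), and then those of $B_R\to BG$, we obtain
\begin{equation}\label{eq:colim}
\varinjlim_M H^*(B_M;A)\cong H^*(B_\Z;A)\quad\text{for every finite $G$-module }A.
\end{equation}

We show by induction on $i$ that $E^i\to B_\Z$ is, up to fibre homotopy equivalence, the pullback of a fibration $E^i_M\to B_M$ for some $M$. This is clear for $i=0$. Suppose it holds for $i-1$ with modulus $M_0$. Define $E^{i-1}_M$ by pullback for all multiples $M$ of $M_0$.

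These fibrations have a common fibre, whose homotopy groups are finite. In each degree, its cohomology with finite coefficients is a finite $G$-module independent of $M$. By (\ref{eq:colim}) and another comparison of Serre spectral sequences,
$$\varinjlim_M H^*(E^{i-1}_M;\pi_iF)\cong H^*(E^{i-1};\pi_iF),$$
where the local system is pulled back from $BG$. Hence the class defining $E^i\to E^{i-1}$ comes from some $E^{i-1}_M$. The fibration that it classifies there is the required $E^i_M$.

\smallskip\noindent\emph{Step 4: the algorithm.}
Fix an $M$ that works for $i=D$. Replace $E^D_M\to B_M$ by an equivalent minimal Kan fibration over the simplicial set $B_M$. Its fibre is minimal and has finite homotopy groups, so it has finitely many simplices in each dimension. The same is true of $B_M$, and therefore of the total space.

The part of this fibration in dimensions at most $D$ is a finite table. It depends only on $d$ and $D$, and we build it into the algorithm. Given $K$, list all solutions $\phi$ of (\ref{eq:cochains}) modulo $M$. Test by exhaustive search whether $\bar\phi$ has a simplicial lift, and let $\mathcal R$ consist of those that do. By Step 3, an integer solution lifts to $E^D$ iff its residue is in $\mathcal R$. Step 2 completes the proof. \qed
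\end{proof}

\begin{theorem}\label{thm:top}
Fix an even $d\geq2$ and a number $D\geq1$. The problem whether a free complex of dimension at most $D$ has an odd map to $S^d$ is many-one reducible to $\HQ$. If $D\geq2d$, the two problems are many-one equivalent.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:hard} gives the reduction from $\HQ$. For the other reduction we use Lemma~\ref{lem:cochains}. With one coordinate for each orbit of simplices, (\ref{eq:cochains}) becomes
$$Le=0,\qquad A\eta=q(e)\qquad(e\in\Z^a,\ \eta\in\Z^b).$$
Here $L$ and $A$ are integer matrices, and $q$ is a vector of integer quadratic forms.

We first eliminate $\eta$. Let $(e_0,\eta_0)$ represent a member of $\mathcal R$. Given $e$, a suitable $\eta\equiv\eta_0\pmod M$ exists iff $q(e)-A\eta_0$ lies in the lattice $MA\Z^b$. By the Smith normal form, membership of an integer vector in this lattice amounts to computable congruences, together with linear equations defining the rational column space of $A$. These linear equations vanish on $A\eta_0$. They therefore impose \emph{homogeneous} quadratic equations on $e$. The congruences, together with $e\equiv e_0\pmod M$, depend only on the residue of $e$ modulo a computable number $N$.

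The existence of an odd map is thus a computable finite disjunction of statements of the following form: a given system of homogeneous equations has an integer solution $e\equiv c\pmod N$, for a given $c\in\Z^a$.

Such a statement holds iff the system has a rational solution $e\in c+N\,O_N^a$, with $O_N$ as in Subsection~\ref{ssec:Q}. One direction follows from $\Z\subseteq O_N$. For the other, write $e=c+Nu$. The coordinates of $u$ have a common denominator $t$ prime to $N$. Passing to a multiple, we may take $t\equiv1\pmod N$. Then $te$ is an integer solution by homogeneity, and $te\equiv c\pmod N$. Since $O_N$ has a computable Diophantine definition, the whole disjunction is an instance of $\HQ$. \qed
\end{proof}

The bound $2d$ is the first dimension beyond the reach of the algorithm of \cite{CKV}.

\subsection{A parity dichotomy}
\begin{theorem}\label{thm:main}
Fix $k\geq0$. In either $\LN$ or $\PB$, consider the problem whether a given inference satisfies $r(\Gamma,\alpha)\leq k$.
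\begin{enumerate}
\item If $k=1$ or $k$ is even, the problem is decidable.
\item If $k\geq3$ is odd, its restriction to any fixed number $n$ of variables is many-one reducible to $\HQ$. For $n\geq4k-2$, this restriction is many-one equivalent to $\HQ$.
\end{enumerate}
\end{theorem}
\begin{proof}
Compute the semilinear set of countermodels, passing to its image under $\pi$ in the case of $\PB$. We can decide whether it has a fixed point, and if it does, $r=\infty$. Otherwise, Lemma~\ref{lem:approx} and Theorem~\ref{thm:genus} give a free complex $K$ with $\gen K=r$. Its dimension is bounded in terms of $n$ alone.

Now $r=0$ iff $K$ is empty, and $r\leq1$ iff no component of $K$ is invariant. Since $\RP^1$ is a $K(\Z,1)$, we have $r\leq2$ iff the class of the double cover in $H^1(K/\sigma;\Z/2)$ is the reduction of an integral class. These conditions are decidable. For even $k\geq4$, apply (T3).

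For odd $k\geq3$, put $d=k-1$. Theorem~\ref{thm:top} gives the reduction to $\HQ$. Lemmas~\ref{lem:hard} and~\ref{lem:realize} give the opposite reduction, with $2\cdot2d+2=4k-2$ variables. \qed
\end{proof}

By Corollary~\ref{cor:worst}, only finitely many values of $k$ matter once $n$ is fixed. We therefore have:
\begin{corollary}
For each fixed $n\geq10$, computing the recapture number of inferences in $n$ variables is Turing equivalent to $\HQ$, in both logics.
\end{corollary}

The construction also gives an unconditional bound on the size of optimal assumptions. By the \emph{size} of a set of formulas we mean its number of distinct subformulas.

\begin{corollary}\label{cor:size}
There are formulas $\gamma_m$ of $\LN$ in ten variables, of size polynomial in $m$, with $r(\{\gamma_m\},\bot)=3$ and the following property. If $\gamma_m,\cl\beta_1,\cl\beta_2,\cl\beta_3\vdash\bot$, then $\{\beta_1,\beta_2,\beta_3\}$ has size at least $2^{m-1}-O(1)$.
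\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:forms}, with $d=2$, to the equations
$$x_0x_1=2x_0^2,\qquad x_0x_{i+1}=x_i^2\quad(1\leq i\leq m).$$
They have a solution with $x_0=1$, and $K$ contains the antipodal sphere $S_0$. Hence $\gen K=3$. Every solution with $x_0$ odd has $|x_{m+1}|\geq2^{2^m}$.

The equations have only two shapes. We can therefore build $K$ with $O(m)$ simplices, and with a constant number $C$ of triangles in $S_{m+1}$. Let $\gamma_m=\gamma_P$ come from Lemma~\ref{lem:realize}. The vertices of $P$ have a common denominator polynomial in $m$, and the ambient dimension is fixed. By Cramer's rule, each simplex is defined by boundedly many inequalities with polynomially bounded integer coefficients. By Subsection~\ref{ssec:LN}, $\gamma_m$ has polynomial size.

Let $\{\beta_1,\beta_2,\beta_3\}$ be as in the statement, of size $s$, and give any new variables the value $(1,0)$. Then $h=(\varepsilon_{\beta_1},\varepsilon_{\beta_2},\varepsilon_{\beta_3})$ has no zero on $P$. By Lemma~\ref{lem:forms}, the degree of $h/|h|$ on $S_{m+1}$ is at least $2^{2^m}$ in absolute value.

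Each implication has two affine cases in each of its two coordinates. So at every point, $h$ agrees with one of at most $4^s$ affine maps. Restrict one of them to the plane of a triangle. Either its image lies in a plane through the origin, which a generic open ray from the origin misses, or it is injective and its image meets each such ray at most once. A generic point of $S^2$ therefore has at most $C4^s$ preimages in $S_{m+1}$, each of local degree $\pm1$. It follows that $C4^s\geq2^{2^m}$. \qed
\end{proof}

\section{Conclusion and further directions}
We have measured how many assumptions of classicality an inference needs in $\LN$ and in the logic of probabilistic belief. In $\LN$, the obvious list of one assumption per variable cannot be shortened in general. When it can be shortened, the formulas required may be exponentially larger than the inference. For every fixed number of variables from ten on, computing the optimum is equivalent to deciding the existence of rational points. The topological part shows that removing the uncertainty of $1$ from the algorithm of \cite{Vokrinek} would decide $\HQ$, even if this were done only for complexes of dimension at most four.

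Our reduction to $\HQ$ uses a finite table depending on $d$ and $D$. We have proved that the table exists, but have not given an algorithm that produces it. Such an algorithm would extend the equivalences to inputs with an unbounded number of variables. The reduction from $\HQ$ applies to those inputs already.

We have not tried to optimize the bound $4k-2$. In $\LN$, the question whether $k$ assumptions suffice is decidable for $n\leq k$, where it only asks whether there is a classical countermodel. For odd $k\geq3$, the range $k<n<4k-2$ remains to be classified.

\end{document}
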